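# Convergence and Accuracy of Belief Propagation over Stable and Matroid Factors via Convex Bethe Free Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for belief propagation (BP) with combinatorial constraints, such as matchings and determinantal factors, have relied on negative correlation. That property fails for general matroids, and even for real stable factors convergence was known only in special cases. We replace it by a splitting of the Bethe free energy into convex pieces, with counting numbers that depend on the potentials. For a given family of factors and a degree bound, such a splitting exists exactly when the Bethe free energy is convex on every graph. The splitting implies that a damped form of BP converges to the global minimum. With bounded parameters and a safe symbol, it also implies that BP is asymptotically exact on all locally tree-like graphs, with no assumption of correlation decay. The results apply to every normal factor graph with real stable, Hurwitz stable or matroid factors, where polynomially many rounds approximate the Bethe partition function.

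## 1 Introduction

Belief propagation approximates the marginals and the partition function of a graphical model, and its fixed points are stationary points of the Bethe free energy (Yedidia et al., 2005). Two questions arise for any class of models: does the algorithm find the minimum of this energy, and is the minimum close to the truth? The usual answers require weak absolute influences or uniqueness on the computation tree (Tatikonda & Jordan, 2002; Mooij & Kappen, 2007), or else some form of monotonicity.

Many combinatorial models are *normal* factor graphs, in which each binary variable is shared by two factors. Examples are permanents, degree-constrained subgraphs, products of two determinantal processes and intersections of two matroids. Straszak and Vishnoi (2017) proposed real stable polynomials as a setting for understanding BP on such graphs, and proved that the Bethe approximation is a lower bound when the graph is bipartite. Their theorem does not say whether BP finds this approximation.

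Several cases are understood. Vontobel (2013) proved convexity and convergence for the permanent. Huang and Vontobel (2024) extended this work to bipartite graphs with homogeneous real stable factors, obtaining convexity properties and, given a positive fixed point, exponential convergence. Salez (2013) proved convergence, and exactness on locally tree-like graphs, for a class of negatively correlated factors that allow the empty set. Related convex relaxations appear in (Anari & Oveis Gharan, 2017; Anari et al., 2018). However, to our knowledge the general real stable case has remained open, and so have both questions for general matroids, whose elements can be positively correlated (Seymour & Welsh, 1975).

In this paper we approach both questions through the idea behind the convex free energies of Hazan and Shashua (2008), who build on Heskes (2004). Each entropy term of the wrong sign is divided among the neighboring factors, so that the energy becomes a sum of convex local functions, and messages then act as dual variables. Their counting numbers are valid for all potentials. For this reason they can reproduce the Bethe energy only on connected graphs with at most one cycle (Watanabe & Fukumizu, 2011; see also Loh & Wibisono, 2014). We let the counting numbers depend on the potential. A stable or matroid factor turns out to absorb half the entropy of *every one* of its variables, which is exactly what a normal graph requires.

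The same splitting controls accuracy. Leisenberger et al. (2024) propose convexity of the Bethe energy as an indicator of its reliability. For our splitting we prove this on locally tree-like graphs, with explicit bounds.

## 2 Terminology and Problem Setup

Let $P(\mathbf x)=Z^{-1}\prod_\alpha\psi_\alpha(\mathbf x_\alpha)$ be a distribution on $n$ discrete variables, with $\psi_\alpha\ge0$. We write $N(i)$ and $N(\alpha)$ for neighborhoods in the factor graph and put $d_i=|N(i)|$. Distances and girth refer to this bipartite graph.

Unary potentials are absorbed into other factors. A variable of degree one is given a second, constant factor, so $d_i\ge2$. Every symbol of $i\in N(\alpha)$ is assumed to occur in the support of $\psi_\alpha$, since other symbols can be deleted. We use four parameters: $\Delta$ bounds the degrees $d_i$, $k$ bounds the arities $|N(\alpha)|$, $K\ge2$ bounds the alphabet sizes, and $\Gamma$ bounds the ratio of any two positive values of one factor.

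A *tilt* of $\psi_\alpha$ is a distribution $b\propto\psi_\alpha\exp\sum_i\lambda_i(x_i)$ with finite fields $\lambda_i$. Let $M_\alpha$ be the polytope of single-variable marginals $q=(q_i)_{i\in N(\alpha)}$ of distributions on the support of $\psi_\alpha$, and set

$$S_\alpha(q)=\max\{\langle b,\ln\psi_\alpha\rangle+H(b):\ b\text{ has marginals }q\}.$$

A family $p=(p_1,\dots,p_n)$ is *feasible* if its restriction to each $N(\alpha)$ lies in $M_\alpha$. After the factor beliefs are optimized out, the Bethe free energy is

$$F(p)=-\sum_\alpha S_\alpha(p)+\sum_i(d_i-1)H(p_i).\tag{1}$$

Its minimum over feasible $p$ is $F^*=-\ln Z_B$. Convexity always refers to this reduced function.

We keep messages in logarithmic form. The message from $\alpha$ to $i$ is $u_{\alpha i}$, and the message from $i$ to $\alpha$ is $\lambda_{i\alpha}=\sum_{\beta\in N(i)\setminus\alpha}u_{\beta i}$. Up to an additive constant, the BP update is

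$$u_{\alpha i}(x_i)\leftarrow\ln\sum_{\mathbf x_\alpha\setminus x_i}\psi_\alpha(\mathbf x_\alpha)\exp\sum_{j\in N(\alpha)\setminus i}\lambda_{j\alpha}(x_j).\tag{2}$$

A fixed point is *positive* if its log-messages are finite. Its beliefs are $p_i\propto\exp\sum_\alpha u_{\alpha i}$.

## 3 A General Framework for Splitting the Bethe Free Energy

**Definition:** Positive numbers $(c_i)_{i\in N(\alpha)}$ are *admissible* for $\psi_\alpha$ if

$$h_\alpha(q)=-S_\alpha(q)+\sum_{i\in N(\alpha)}c_iH(q_i)$$

is convex on $M_\alpha$. A model is *locally convex* if the numbers $c_i=1-1/d_i$ are admissible for all its factors.

Unless stated otherwise we take $c_i=1-1/d_i$. Then $F=\sum_\alpha h_\alpha$, so a locally convex model has a convex Bethe energy. We will mostly use convexity through the tangent inequality: if $q$ consists of the marginals of the tilt with fields $\lambda$, then

$$h_\alpha(p)\ge h_\alpha(q)+\sum_i\langle\lambda_i-c_i\ln q_i,\ p_i-q_i\rangle\qquad\text{for all }p\in M_\alpha.\tag{3}$$

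**Theorem 1**

*(a) The numbers $c_i$ are admissible for $\psi$ if and only if, for every tilt $b$ and all functions $v_i$,*

$$\mathrm{Var}_b\Big(\sum_i v_i(x_i)\Big)\le\sum_i\frac{\mathrm{Var}_b(v_i)}{c_i}.\tag{4}$$

*In particular, if the constant $1-1/\Delta$ is admissible for each member of a family of factors, then every model with degrees at most $\Delta$ built from tilts of these factors is locally convex.*

*(b) Suppose $1-1/\Delta$ is not admissible for $\psi$. Then there are models of degree $\Delta$ and arbitrarily large girth, built from one tilt of $\psi$, with a positive fixed point that is not a local minimum of $F$. If $\psi>0$, they have two positive fixed points whose mean belief distance is bounded below independently of the girth.*

Proofs are given in the Appendix. Part (a) is a weighted form of the known equivalence between spectral and entropic independence under all external fields (Anari et al., 2022). Part (b) shows that, for a family of factors, nothing is lost by asking for convexity factor by factor.

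By Cauchy–Schwarz, eqn. 4 holds for every potential when $\sum_ic_i\le1$. This is the budget that conditional entropies provide in (Hazan & Shashua, 2008). The factors of Section 5 have budget $|N(\alpha)|/2$.

## 4 A Convergent Damping of Belief Propagation

The block updates of Hazan and Shashua reserve a strictly convex part of the energy. Our splitting may leave nothing in reserve, so we use a different update. Unlike the double-loop method of Yuille (2002), it needs only the factor computations of one BP round.

**Algorithm 1 (Damped Message-Passing)** *Start from finite messages with $\sum_\alpha u_{\alpha i}\le0$, for example $u=0$. For $t=0,1,\dots$:*

1. *For all $i$, set $\sigma_i=\exp\sum_{\alpha\in N(i)}u_{\alpha i}$, without normalizing.*
2. *For all $\alpha$, compute the marginals $q_{\alpha i}$ of the tilt of $\psi_\alpha$ with fields $\lambda_{i\alpha}$.*
3. *For all $\alpha$ and $i\in N(\alpha)$, set*
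$$u_{\alpha i}\leftarrow u_{\alpha i}+\frac{q_{\alpha i}-\sigma_i}{2d_i}.$$

In this notation BP is $u\leftarrow u+\ln q-\ln\sigma$. Step 3 therefore moves each message entry toward its BP update by the fraction

$$\frac1{2d_i}\cdot\frac{q-\sigma}{\ln q-\ln\sigma}\in\Big(0,\frac1{2d_i}\Big].$$

The fixed points are the positive fixed points of BP, scaled so that $\sigma_i=p_i$. The step size does not depend on the arities or on the potentials.

Let $\bar q_{\alpha i}$ and $\hat F_T$ be the averages of $q_{\alpha i}$ and of $\sum_\alpha h_\alpha(q_\alpha)$ over the first $T$ rounds. The latter is available from step 2, because $-S_\alpha(q_\alpha)$ equals $\sum_i\langle\lambda_{i\alpha},q_{\alpha i}\rangle$ minus the log-normalizer of the tilt. We measure inconsistency by $w_{\alpha i}=\bar q_{\alpha i}-d_i^{-1}\sum_\beta\bar q_{\beta i}$, and let $L$ be the total number of message entries.

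**Theorem 2** *Let the model be locally convex.*

*(a) Every positive fixed point gives a global minimum of $F$. If one exists, the messages of Algorithm 1 converge to a positive fixed point.*

*(b) Whether or not one exists, the run started from $u=0$ satisfies*

$$\hat F_T+\frac{T}{4\Delta}\|w\|_2^2\le F^*+\frac{2L\,(1+\ln(1+T))}{T}.\tag{5}$$

*Consequently $\hat F_T\to F^*$, and every limit point of $\bar q$ is feasible and minimizes $F$.*

## 5 Fitting Counting Numbers to Stable and Matroid Factors

A binary factor has the generating polynomial $g(z)=\sum_{\mathbf x}\psi(\mathbf x)\prod_iz_i^{x_i}$. The factor is *real stable* if $g\ne0$ whenever all $\operatorname{Im}z_i>0$, and *Hurwitz stable* if $g\neq0$ whenever all $\operatorname{Re}z_i>0$. Exact-cardinality constraints, spanning tree constraints and determinantal processes are real stable. Parity checks and nonsymmetric determinantal processes, $g=\det(I+\mathrm{diag}(z)A)$ with $A+A^\top\succeq0$, are Hurwitz stable.

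A *matroid factor* is a tilt of one of the following functions of a subset $A$ of an arbitrary matroid: the random-cluster weight $\omega^{-\mathrm{rk}(A)}$ with $0<\omega\le1$, or the indicator that $A$ is independent, spanning, or a basis.

**Theorem 3** *Consider a normal factor graph, not necessarily bipartite, in which each factor is real stable, Hurwitz stable or a matroid factor.*

*(a) The numbers $c_i=1/2$ are admissible for every factor. Hence $F$ is convex and Theorem 2 applies.*

*(b) Started from $u=0$, Algorithm 1 gives $|\hat F_T+\ln Z_B|\le\epsilon$ after $T=\mathrm{poly}(n,\ln\Gamma,1/\epsilon)$ rounds.*

*(c) If all factors are real or Hurwitz stable and a positive fixed point exists, then BP with any constant damping weight in $(0,1)$ on the log-odds also converges to a global minimum.*

Part (b) needs neither bounded arity nor a positive fixed point. It counts rounds in exact arithmetic. A round takes polynomial time for factors given by tables, determinants or cardinality constraints.

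## 6 Accuracy on Locally Tree-Like Graphs

Hard constraints can make the Bethe approximation fail at any girth, for example through a parity obstruction. We exclude this by a standard assumption. The model has a *safe symbol* if every alphabet contains a symbol $0$ such that changing any coordinate to $0$ preserves $\psi_\alpha>0$. Positive potentials and independent-set constraints have this property.

Put $B=k\ln(K\Gamma^\Delta)$, and let $\pi_i$ denote the true marginals.

**Theorem 4** *A locally convex model with a safe symbol has a positive fixed point, and its beliefs $p^*$ are the unique minimizer of $F$. Let $R\ge1$ be an integer.*

*(a) If deleting $n_0$ variables leaves girth greater than $4R+8$, then*

$$\frac{|\ln Z-\ln Z_B|}{n}\le\sqrt{\frac{8\Delta B(B+\ln R)}{R}}+\frac1R+\frac{Bn_0}{n}.$$

*(b) Consider a sequence of such models with $k,K,\Delta,\Gamma$ fixed, in which $n_0/n\to0$ for every $R$. Then $\frac1n\sum_i\|\pi_i-p_i^*\|_1\to0$.*

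*(c) Suppose the larger numbers $(d_i-1)/(d_i-1+\kappa)$ are admissible for some $\kappa\in(0,1)$, and the girth exceeds $4R+8$. Then*

$$\frac1n\sum_i\|\pi_i-p_i^*\|_1^2\le4\Delta B\,\kappa^R.$$

For example, take a bounded-degree, locally tree-like graph and place an arbitrary matroid on the edges at each vertex. Theorems 2–4 show that Algorithm 1 finds the exponential growth rate of the number of edge sets that are independent at every vertex, together with almost all edge marginals.

Part (c) also reaches soft models with large absolute influences. Let $\psi=\exp(\mathbf x^\top J\mathbf x/2)$ on $\{\pm1\}^k$, with the spectrum of $J$ in an interval of length $\ell<1$. Eldan et al. (2022) prove that every tilt satisfies $(1-\ell)\mathrm{Var}(\varphi)\le\sum_i\mathbb E\,\mathrm{Var}(\varphi\mid\mathbf x_{-i})$ for all $\varphi$. For additive $\varphi$ this gives eqn. 4 with $c_i=1-\ell$. Now let $J$ be a symmetric conference matrix divided by $5\sqrt{k-1}$. On a normal graph we get $\kappa=2/3$ at every arity, although $\sum_j|J_{ij}|=\sqrt{k-1}/5$ is unbounded.

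The proof runs ordinary BP from a sample of the true distribution. Until a cycle is reached, its beliefs are exact conditional distributions. This makes the expected tangent terms in eqn. 3 telescope over time.

## 7 Summary and Discussion

We asked whether message passing finds the minimum of the Bethe energy and whether that minimum is accurate. One variance inequality per factor answers both questions, and Theorem 1(b) shows that its constant cannot be improved. Stable and matroid factors meet the inequality on all normal graphs, so negative correlation is not needed.

The results have two limits. For general matroids, convergence is proved for the entrywise damping of Algorithm 1, and we do not know whether constant damping suffices. In their special cases, Salez (2013), Vontobel (2013) and Huang and Vontobel (2024) treat undamped BP. Also, Theorem 4 concerns averages over variables and requires a safe symbol, so it does not cover basis constraints. Theorems 2 and 3 do cover them.

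## A Proofs

We use the following standard facts on finite exponential families (cf. Wainwright & Jordan, 2008). The function $-S_\alpha$ is the conjugate of the log-normalizer and is continuous on the polytope $M_\alpha$. Tilts correspond bijectively to points of the relative interior, where $S_\alpha$ is analytic. At the tilt $b$ with fields $\lambda$, the first and second derivatives of $-S_\alpha$ in a tangent direction $y$ are

$$\langle\lambda,y\rangle\qquad\text{and}\qquad\sup_v\Big\{2\langle v,y\rangle-\mathrm{Var}_b\Big(\sum_iv_i\Big)\Big\}.\tag{6}$$

The supremum is infinite when $y$ is not tangent to $M_\alpha$. The first formula gives eqn. 3.

### A.1 The Convexity Criterion (Theorem 1)

**(a)** The second derivative of $-\sum_ic_iH(q_i)$ in a tangent direction $y$ is

$$\sum_ic_i\sum_x\frac{y_i(x)^2}{q_i(x)}=\sup_v\Big\{2\langle v,y\rangle-\sum_i\frac{\mathrm{Var}_b(v_i)}{c_i}\Big\}.$$

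Conjugation is an order-reversing involution on closed convex functions. Comparing with eqn. 6, the Hessian of $h$ at $q$ is therefore positive semidefinite exactly when eqn. 4 holds for $b$. Continuity extends convexity to the boundary. Finally, eqn. 4 is preserved by tilting $\psi$ and by decreasing the $c_i$.

**(b)** Put $c=1-1/\Delta$. Choose a tilt $b$, with marginals $q$, at which $h$ has a direction of negative curvature. Place $\Delta$ copies of $\psi'=b/\prod_iq_i^c$ on the same variables. The messages $u_{\alpha i}=\Delta^{-1}\ln q_i$ give every factor the belief $b$, so they form a fixed point. Here $F$ equals $\Delta h$ plus an affine function, so $q$ is not a local minimum.

If $\psi>0$, the gradient of $F/\Delta$ at an interior point $q'$ is $(1-c)\ln q'_i-u_i$. Here $u_i$ is the output of eqn. 2, which has bounded oscillation. The inward slope at the boundary is thus $-\infty$, and a global minimizer $q'\ne q$ is interior. Its fields are $c\ln q_i'$ up to constants, so $\Delta^{-1}\ln q'_i$ is a second fixed point.

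Every finite graph has finite covers of arbitrarily large girth. Fixed points lift to a cover, and on lifted beliefs $F$ is multiplied by the number of sheets. Both conclusions therefore persist. □

### A.2 Convergence (Theorem 2)

The proof uses a primal–dual potential in the style of Bregman splitting methods (Wang & Banerjee, 2014). Its primal part is a logarithmic barrier, chosen to match the damped update. Define entrywise

$$r_{\alpha i}=q_{\alpha i}-\sigma_i,\qquad\bar r_i=\frac1{d_i}\sum_\alpha r_{\alpha i},\qquad\rho_{\alpha i}=\frac{q_{\alpha i}}{\sigma_i},\qquad\delta_{\alpha i}=u_{\alpha i}-\frac{\ln\sigma_i}{d_i}.$$

Then $\sum_\alpha\delta_{\alpha i}=0$. One round adds $\bar r_i/2$ to $\ln\sigma_i$ and adds $(r_{\alpha i}-\bar r_i)/(2d_i)$ to $\delta_{\alpha i}$. If an entry satisfies $\sigma\le1$, its successor $\sigma'$ satisfies

$$\sigma'\le\sigma e^{1-\sigma}\le1,\qquad1/\sigma'\le e^{\sigma/2}/\sigma\le1/\sigma+1.\tag{7}$$

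Fix a feasible $p$ and any $\xi$ with $\sum_\alpha\xi_{\alpha i}=0$ for all $i$. Let

$$E=\sum_i\Big[d_i\sum_\alpha\|\delta_{\alpha i}-\xi_{\alpha i}\|_2^2+2(d_i-1)\sum_x\Big(\frac{p_i(x)}{\sigma_i(x)}+\ln\sigma_i(x)\Big)\Big].$$

**Lemma 1** *One round changes $E$ by at most $F(p)-\sum_\alpha h_\alpha(q_\alpha)-\langle\xi,q\rangle-\|r\|_2^2/8$.*

**Proof:** Unmarked sums run over all entries $(\alpha,i,x)$. Since $\delta$ and $\xi$ sum to zero at each variable, the quadratic part changes by at most

$$\sum\delta(q-p)-\langle\xi,q\rangle+\sum\frac{r^2}{4d_i}.$$

For the other part we use $e^{-s}\le1-s+s^2$ for $|s|\le1/2$, and $d_i\bar r_i^2\le\sum_\alpha r_{\alpha i}^2$. Its change is at most

$$\sum c_i\Big[(\sigma-p)(\rho-1)+\frac{pr^2}{2\sigma}\Big].$$

Since $\lambda_{i\alpha}-c_i\ln q_{\alpha i}=-\delta_{\alpha i}-c_i\ln\rho_{\alpha i}$, summing eqn. 3 over the factors gives

$$\sum\delta(q-p)\le F(p)-\sum_\alpha h_\alpha(q_\alpha)-\sum c_i(q-p)\ln\rho.$$

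Finally,

$$(q-p)\ln\rho-(\sigma-p)(\rho-1)=\sigma(\rho\ln\rho-\rho+1)+p(\rho-1-\ln\rho)\ge\frac{r^2}{2}+\frac{pr^2}{2\sigma}.$$

The inequality holds because both parentheses in the middle expression are at least $(\rho-1)^2/(2\max(1,\rho))$, and $q,\sigma\le1$. On combining these bounds, the terms $pr^2/(2\sigma)$ cancel. The remaining coefficient of $-r^2$ is $c_i/2-1/(4d_i)\ge1/8$. □

**(a)** Let $(p,\xi)$ be the values of $(\sigma,\delta)$ at a positive fixed point. There $\rho=1$, so eqn. 3 gives

$$\sum_\alpha h_\alpha(q_\alpha)+\langle\xi,q\rangle\ge F(p)\qquad\text{for all }q_\alpha\in M_\alpha.$$

For feasible $q$ this says that $p$ is a global minimum. Together with Lemma 1, it also shows that $E$ decreases by at least $\|r\|_2^2/8$ in each round.

As a function of $(\delta,\ln\sigma)$, the potential $E$ is coercive and has the unique minimizer $(\xi,\ln p)$. Hence the messages are bounded, $r\to0$, and any limit point is a positive fixed point. Redefine $E$ using this limit point. It is non-increasing and tends to its minimum along a subsequence, so the whole sequence converges.

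**(b)** Let $p$ minimize $F$. Initially $\sigma=1$ and $\delta=0$, and eqn. 7 gives $\ln\sigma\ge-\ln(1+T)$ after $T$ rounds. Summing Lemma 1 yields

$$T\big(\hat F_T+\langle\xi,\bar q\rangle-F^*\big)\le\Delta\|\xi\|_2^2+2L(1+\ln(1+T)).$$

The choice $\xi=Tw/(2\Delta)$ gives eqn. 5. The $h_\alpha$ are bounded, so $w\to0$. The remaining claims follow from continuity and from $\sum_\alpha h_\alpha(\bar q_\alpha)\le\hat F_T$. □

### A.3 Stable and Matroid Factors (Theorem 3)

We quote three results.

1. The homogenization of a real stable polynomial with nonnegative coefficients is real stable (Borcea et al., 2009). Multiplying all its arguments by $\sqrt{-1}$ shows that real stable factors are Hurwitz stable.
2. For a matroid on $k$ elements and $0<\omega\le1$, the polynomial $\sum_A\omega^{-\mathrm{rk}(A)}z_0^{k-|A|}\prod_{i\in A}z_i$ is Lorentzian, hence log-concave on the positive orthant (Brändén & Huh, 2020).
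3. The support of a Hurwitz stable factor is a delta-matroid (Brändén, 2007), as are the supports of matroid factors. Given an ordering of the coordinates and a sign for each, a delta-matroid has one element that minimizes every linear function whose coefficients weakly have these signs and are non-increasing in absolute value. This is the greedy algorithm of Bouchet (1987).

**(a), Hurwitz stable factors.** We use the Schwarz lemma, as Alimohammadi et al. (2021) do for sector-stable polynomials. Write $g=g_0+z_ig_1$. By Hurwitz's theorem, $g_0$ and $g_1$ do not vanish when their arguments lie in the open right half-plane. The root $z_i=-g_0/g_1$ lies outside that half-plane, so $Q=g_1/g_0$ has nonnegative real part.

Fix positive $z_j$ and signs $s_j$. The Schwarz–Pick lemma, applied at $\zeta=1$ to $\zeta\mapsto Q((z_j\zeta^{s_j})_{j\ne i})$, gives $|\sum_js_jz_j\partial_jQ|\le Q$. Hence

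$$\sum_{j\ne i}|z_j\partial_j\ln Q|\le1.\tag{8}$$

Under the tilt by $z$ we have $z_j\partial_j\ln Q=\mathrm{Cov}(x_i,x_j)/\mathrm{Var}(x_i)$. It follows that

$$\mathrm{Var}\Big(\sum_iv_ix_i\Big)\le\sum_{i,j}|\mathrm{Cov}(x_i,x_j)|\frac{v_i^2+v_j^2}{2}\le2\sum_iv_i^2\,\mathrm{Var}(x_i).$$

**(a), matroid factors.** We use both a matroid and its dual, as in (Anari et al., 2018). Let $g^*(z)=g(1/z)\prod_iz_i$ be the generating polynomial of the complements. For random-cluster weights, the identity $\mathrm{rk}^*(A^c)=|A^c|+\mathrm{rk}(A)-\mathrm{rk}(A\cup A^c)$ shows that $g^*$ is a rescaled random-cluster polynomial of the dual matroid. By result 2, both $g$ and $g^*$ are log-concave.

Spanning sets, independent sets and bases are the normalized limits as $\omega\to0$ after scaling $z$ by $1$, $\omega$ and $\sqrt\omega$ respectively. They inherit both log-concavities.

For a tilt with means $a_i$ and covariance $C$, the matrix $(z_iz_j\partial_{ij}\ln g)$ equals $C-\mathrm{diag}(a)$. Thus $C\preceq\mathrm{diag}(a)$, and in the same way $g^*$ gives $C\preceq\mathrm{diag}(1-a)$. Split $v_i=(1-a_i)v_i+a_iv_i$ and apply one bound to each part:

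$$v^\top Cv\le2\sum_ia_i(1-a_i)^2v_i^2+2\sum_i(1-a_i)a_i^2v_i^2=2\sum_iv_i^2\,\mathrm{Var}(x_i).$$

In both cases we have obtained eqn. 4 with $c_i=1/2$.

**(b)** We first show that nearly consistent beliefs can be repaired.

**Lemma 2** *Let $b_\alpha$ be distributions on the supports, and let $\gamma=\sum_i|b_\alpha(x_i{=}1)-b_\beta(x_i{=}1)|$, where $N(i)=\{\alpha,\beta\}$. There are distributions $b'_\alpha$ on the supports with consistent marginals and $\sum_\alpha\mathrm{TV}(b_\alpha,b'_\alpha)\le n\gamma$.*

**Proof:** Let $\phi_\alpha(y)$ be the minimum of $\langle y_\alpha,\mathbf x\rangle$ over the support of $\psi_\alpha$. By linear programming duality, the least total distance is the supremum, over $y$ with $y_{\alpha i}=-y_{\beta i}$, of

$$\sum_\alpha\Big[\phi_\alpha(y)+\mathbb E_{b_\alpha}\min\{1,\ \langle y_\alpha,\mathbf x\rangle-\phi_\alpha(y)\}\Big].\tag{9}$$

Decompose $y=\sum_la_ly^l$ according to its at most $n$ nonzero levels of absolute value. Here $a_l>0$, and $y^l$ is the sign vector of $y$ restricted to the $l$-th superlevel set. By result 3, $\phi_\alpha$ is linear on the cone spanned by the $y^l$. Hence eqn. 9 equals

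$$\sum_la_l\sum_\alpha\phi_\alpha(y^l)+\sum_\alpha\mathbb E_{b_\alpha}\min\Big\{1,\ \sum_la_l\big(\langle y^l_\alpha,\mathbf x\rangle-\phi_\alpha(y^l)\big)\Big\}.$$

Since a consistent family exists, $\sum_\alpha\phi_\alpha(y^l)\le0$. The differences inside the minimum are nonnegative integers. Replacing each $a_l$ by $\min(a_l,1)$ therefore does not decrease the expression, so we may assume $\|y\|_\infty\le n$. Then eqn. 9 is at most $\sum_\alpha\mathbb E_{b_\alpha}\langle y_\alpha,\mathbf x\rangle\le n\gamma$. □

Here $L=4n$, and the oscillations of the $h_\alpha$ sum to $O(n(1+\ln\Gamma))$. Eqn. 5 gives

$$\hat F_T\le F^*+O\big(n\ln(1+T)/T\big),\qquad\|w\|_2^2=O\big(n(1+\ln\Gamma)/T\big).$$

Apply Lemma 2 to the distributions attaining $S_\alpha(\bar q_\alpha)$, for which $\gamma\le\sqrt n\|w\|_2$. On $\{0,1\}^k$, a change of $\tau$ in total variation changes the entropy by at most $k\tau+2\sqrt\tau$ (Fano's inequality), and each marginal entropy by at most $2\sqrt\tau$. There are at most $2n$ factors, so

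$$F^*\le\sum_\alpha h_\alpha(\bar q_\alpha)+(\ln\Gamma+2n+2)\sqrt{2n^2\gamma}\le\hat F_T+\mathrm{poly}(n,\ln\Gamma)\,T^{-1/4}.$$

**(c)** By eqn. 8, the BP map on log-odds is nonexpansive in the maximum norm. It therefore preserves every ball around a fixed point. Averaged iterations of a nonexpansive self-map of a compact convex set converge to a fixed point (Ishikawa, 1976). By Theorem 2(a), the limit gives a global minimum. □

### A.4 Accuracy (Theorem 4)

**Bounded messages.** Normalize all fields and log-messages to vanish at the safe symbol. In eqn. 2, each term for $x_i$ is at most $\Gamma$ times the corresponding term for $0$, so $u\le\ln\Gamma$. If the inputs satisfy $\lambda\le\Lambda$, keeping only the term in which all other variables are $0$ gives

$$u\ge-\ln\Gamma-(k-1)(\ln K+\Lambda).\tag{10}$$

Taking $\Lambda=(\Delta-1)\ln\Gamma$, we see that BP preserves the box with entries in $I=[\ln\Gamma-B,\ln\Gamma]$. Brouwer's theorem gives a fixed point $u^*$ in this box, with beliefs $p^*$.

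**Uniqueness.** The support of $\psi_\alpha$ contains all configurations with at most one nonzero coordinate, so $M_\alpha$ has full dimension. Let $D_\alpha(q)\ge0$ be the excess of $h_\alpha(q)$ over its tangent plane at $p^*$.

Suppose $D_\alpha(q)=0$ for some $q\ne p^*$. By convexity and analyticity, $D_\alpha$ vanishes on the whole open chord of $M_\alpha$ through $p^*$ and $q$. The gradient $(1-c_i)\lambda_i-c_iu_i$ of $h_\alpha$ is then constant on this chord. Since $u$ is bounded above, so is $\lambda$. By eqn. 10, $u$ is then bounded below, and so is $\lambda$. Bounded fields keep the chord away from the boundary of $M_\alpha$, which is impossible.

The gradients at a fixed point sum to zero at each variable. Hence for feasible $q\neq p^*$,

$$F(q)-F(p^*)=\sum_\alpha D_\alpha(q)>0.\tag{11}$$

**The true marginals nearly minimize $F$.** Assume that the girth exceeds $4R+8$. Draw $X\sim P$, let $\exp\lambda^0_{i\alpha}$ be the indicator of $X_i$, and run undamped parallel BP, computing $u^{t+1}$ from $\lambda^t$. Then $u^1\le\ln\Gamma$, and $u^t$ has entries in $I$ for $t\ge2$. Define

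$$J^t_{\alpha i}=\mathbb E\big[u^t_{\alpha i}(X_i)-\langle p_i^*,u^t_{\alpha i}\rangle\big],\qquad W^t=\sum_ic_i\sum_\alpha J^t_{\alpha i}.$$

For $t\ge2$ we have $|J^t_{\alpha i}|\le B$, and so $|W^t|\le\Delta Bn$.

Let $2\le t\le R+1$, and let $q^t_{\alpha i}\propto\exp(\lambda^t_{i\alpha}+u^{t+1}_{\alpha i})$ be the marginals of the tilt at $\alpha$. The ball of radius $2t+1$ around $\alpha$ is a tree. Hence $q^t_{\alpha i}$ is the conditional law of $X_i$ given the variables at distance at least $2t+1$ from $\alpha$. Both $\lambda^t_{i\alpha}$ and $u^{t+1}_{\alpha i}$ are functions of those variables. Therefore $\mathbb Eq^t_{\alpha i}=\pi_i$ and

$$\mathbb E\langle q^t_{\alpha i}-p^*_i,\lambda^t_{i\alpha}\rangle=\sum_{\beta\in N(i)\setminus\alpha}J^t_{\beta i},\qquad\mathbb E\langle q^t_{\alpha i}-p^*_i,u^{t+1}_{\alpha i}\rangle=J^{t+1}_{\alpha i}.\tag{12}$$

Take expectations in eqn. 3 and apply Jensen's inequality:

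$$h_\alpha(\pi)-h_\alpha(p^*)\le\sum_{i\in N(\alpha)}\Big[(1-c_i)\sum_{\beta\in N(i)\setminus\alpha}J^t_{\beta i}-c_iJ^{t+1}_{\alpha i}\Big].$$

Since $(1-c_i)(d_i-1)=c_i$, summing over $\alpha$ gives $F(\pi)-F^*\le W^t-W^{t+1}$. Averaging over $t$, we obtain

$$F(\pi)-F^*\le\varepsilon:=2\Delta Bn/R.\tag{13}$$

**(a)** First let $n_0=0$. Multiply the model by $\exp(-s\sum_i\mathbf 1[x_i\ne0])$, dividing each field equally among the neighboring factors. Call the resulting true and Bethe log-partition functions $\Phi(s)$ and $\Psi(s)$. Both are $n$-Lipschitz.

For $s\ge0$ the inputs still obey the same upper bound, so the messages lie in $I$ after removing the deterministic shift $-s\mathbf 1[x_i\ne0]/d_i$. This shift cancels in $W^2-W^{R+2}$. Thus eqn. 13 holds with the same $\varepsilon$ for every $s\ge0$. Evaluating the Bethe energy for the parameter $s'$ at the true marginals for $s$ gives

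$$\Psi(s')\ge\Psi(s)-\varepsilon+(s'-s)\Phi'(s).$$

Take $s'=s\pm a$ with $a>0$, and integrate over $0\le s\le s_1$:

$$\big|\Phi(s_1)-\Phi(0)-\Psi(s_1)+\Psi(0)\big|\le na+s_1\varepsilon/a.$$

Choose $s_1=\ln(K\Gamma^\Delta R)\le B+\ln R$. The all-zero configuration shows that $\Phi(s_1)$ and $\Psi(s_1)$ are at least $\sum_\alpha\ln\psi_\alpha(0)$. Each exceeds this value by at most $n\ln(1+K\Gamma^\Delta e^{-s_1})\le n/R$. To see this, use $\psi_\alpha(\mathbf x)\le\psi_\alpha(0)\Gamma^{\#\{i:x_i\ne0\}}$ and, for $\Psi$, the bound $H(b_\alpha)\le\sum_iH(p_i)$. The choice $a=\sqrt{s_1\varepsilon/n}$ now proves the claim.

For $n_0>0$, fix the deleted variables to $0$. Eqn. 4 passes to this limit of tilts, so the remaining model is locally convex. Fixing one variable lowers $\ln Z$ by an amount between $0$ and $\ln(K\Gamma^\Delta)\le B$. The same holds for $\ln Z_B$: mapping $x_i$ to $0$ in the factor beliefs costs at most $\Delta\ln\Gamma$ in energy and at most $d_iH(p_i)-(d_i-1)H(p_i)\le\ln K$ in Bethe entropy. This accounts for the last term.

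**(b)** Fix $\tau>0$. There is a $\mu\in(0,1]$, depending only on $\tau,k,K,\Delta,\Gamma$, such that $D_\alpha(q)\ge\mu$ whenever $\|q_i-p_i^*\|_1\ge\tau$ for some $i\in N(\alpha)$. Indeed, there are finitely many supports and degree patterns. The normalized potentials that satisfy eqn. 4, the fixed-point fields and these points $q$ range over a compact set, on which $D_\alpha$ is continuous and positive.

Let $v_i=\mathrm{sign}(\pi_i-p^*_i)$ and $a=\mu/(2k)$. By eqn. 11, every feasible $q$ satisfies

$$a\langle v,q-p^*\rangle-(F(q)-F^*)\le a\tau n.$$

Adding the fields $av_i$ therefore raises $\ln Z_B$ by at most $a\langle v,p^*\rangle+a\tau n$. By Jensen's inequality, it raises $\ln Z$ by at least $a\langle v,\pi\rangle$. Part (a), applied to the models before and after this change, gives $\sum_i\|\pi_i-p^*_i\|_1\le\tau n+o(n)$. Now let $\tau\to0$.

**(c)** This is a contraction of symmetrized relative entropy, a quantity used for reconstruction on trees by Külske and Formentin (2009). Put $c_i'=(d_i-1)/(d_i-1+\kappa)\in[1/2,1]$. The gradient of the convex function associated with these numbers is monotone, so

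$$\sum_{i\in N(\alpha)}\big\langle q^t_{\alpha i}-p_i^*,\ (1-c_i')(\lambda^t_{i\alpha}-\lambda^*_{i\alpha})-c_i'(u^{t+1}_{\alpha i}-u^*_{\alpha i})\big\rangle\ge0.$$

Let $V_i^t$ be $\sum_\alpha J^t_{\alpha i}$ computed with $u^t-u^*$ in place of $u^t$. Eqn. 12 also holds for these differences. Taking expectations, summing over $\alpha$ and using $(1-c_i')(d_i-1)=\kappa c_i'$, we get

$$\sum_ic_i'V_i^{t+1}\le\kappa\sum_ic_i'V_i^t\qquad(2\le t\le R+1).$$

At the start, $V_i^2\le2\Delta B$. At time $R+2$, the belief $b_i\propto\exp\sum_\alpha u^{R+2}_{\alpha i}$ is the conditional law of $X_i$ given the variables at distance at least $2R+4$ from $i$. By the inequalities of Pinsker and Jensen,

$$V_i^{R+2}=\mathbb E\big[\mathrm{KL}(b_i\|p_i^*)+\mathrm{KL}(p_i^*\|b_i)\big]\ge\|\pi_i-p_i^*\|_1^2.$$

Combining the last two displays proves the claim. □
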